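# A Sharp Lower Bound for Stochastic Complexities of Linearly Constrained Reduced Rank Regression

Claude

*Autonomous unpublished manuscript*

**Mathematical Symbols**

- $x, y$ : $M$ dimensional input and $N$ dimensional output
- $w=(w_1,\dots,w_L)$ : parameter with $L$ layers, $w_j\in\mathbf R^{d_j}$, $d=\sum_j d_j$
- $T(w)$ : $N\times M$ regression matrix
- $w^*$, $W_0$ : a true parameter and the set of all true parameters
- $f(w)=T(w)-T(w^*)$ : error map
- $F(n)$ : average stochastic complexity for $n$ samples
- $\lambda$, $\lambda(w^*)$ : global and local learning coefficients
- $c$, $c(w^*)$ : global and local real codimensions of $W_0$
- $g$ : codimension of a complex zero set
- $V_U(\varepsilon)$ : volume of $\{w\in U:\|f(w)\|\le\varepsilon\}$

**Abstract**

The learning coefficient $\lambda$ of reduced rank regression, computed by Aoyagi and Watanabe, equals $c/2$, where $c$ is the codimension of the set of true parameters. We determine how far $\lambda$ can fall below this value when each layer is subject to linear constraints. For every realizable Gaussian linear regression model whose matrix is affine in each of $L$ layers, we prove $\lambda\ge c/(2L)$, with $c$ the real codimension. For every $L\ge2$ and every $c$, we construct such a model with $\lambda<c/(2L)+L-1$. The optimal constant for constrained reduced rank regression is therefore $1/4$. For bilinear models with zero true function we also prove $\lambda\ge(1-1/e)g/2$, where $g$ is the complex codimension. Triangular Toeplitz layers show that $1-1/e$ cannot be replaced by a number larger than $2/3$.

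**Key words and phrases.** Stochastic complexity, learning coefficient, reduced rank regression, weight sharing, real log canonical threshold, geometric rank.

## 1 Introduction

The layers of a learning machine are often constrained. Weights may be shared within a layer, removed, or frozen, and each such constraint changes the singularities of the machine. For example, take the reduced rank regression $y=BAx+\text{noise}$, where $A$ and $B$ are $3\times3$ lower triangular Toeplitz matrices, and let the true function be zero. The set $\{BA=0\}$ is a union of linear spaces of codimension $3$. Counting the directions transverse to it suggests a stochastic complexity of $\frac32\log n$. We shall see that the coefficient of $\log n$ is at most $\frac76$.

In general, Watanabe (2001) showed that the average stochastic complexity has leading term $\lambda\log n$, where $-\lambda$ is the maximum pole of a zeta function. Aoyagi & Watanabe (2005) computed $\lambda$ for unconstrained reduced rank regression, and Aoyagi (2024) did so for deep linear networks. Pepin Lehalleur & Rimányi (2024) proved that these values equal $c/2$, where $c$ is the codimension of the set of true parameters. For two layers, Treisman (2026) proved the local form of this identity at every true parameter.

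The local inequality $\lambda\le c/2$ holds for all analytic models (Watanabe, 2009). The general lower bounds by a codimension that we know of come from complex geometry. For equations of degree $L$, the inequalities of de Fernex, Ein & Mustață (2003, 2004) give $\lambda\ge g/(2L)$, where $g$ is the codimension of the *complex* zero set. True parameters are real, however, and $c$ can be much larger than $g$. The degree alone gives no bound linear in $c$: there are quadratic models with $\lambda$ of order $\log c$ (Remark 1).

In this paper we show that the layer structure does give such a bound. If the model is affine in each of its $L$ layers, then at every true parameter

$$\frac{c}{2L}\le\lambda\le\frac c2 ,$$

and the lower bound is attained up to an additive error smaller than $L-1$. Thus linear constraints can halve the value $c/2$ asymptotically, and can do no more. For bilinear models with zero true function, we also improve the bound $g/4$ to $(1-1/e)g/2\approx0.316\,g$, and we show that no coefficient above $1/3$ is possible.

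The first bound is proved without blowing-ups. We move an approximate solution at random, one layer after another, and measure the entropy of the result at two scales. Treating one group of variables at a time recalls the shrinking argument of Davenport (1959) and Birch (1962). A related algebraic theorem of Chen & Ye (2026) bounds the real codimension of a multi-affine system by $2^L$ times the number of its equations. Here the number of equations plays no role.

Exact learning coefficients are available for few constrained models, so they are usually estimated by Markov chain Monte Carlo. Our bounds give an interval in which the exact value must lie, and the examples show that its two constants cannot be improved.

## 2 Bayesian learning models

Let $T(w)$ be a nonconstant $N\times M$ matrix function of $w=(w_1,\dots,w_L)\in\mathbf R^d$. We call it *multi-affine of depth $L$* if it is affine in each $w_j$ when the other layers are fixed. Products $A_L\cdots A_1$, with each $A_j$ ranging over an affine space of matrices, are of this kind. So are regression models based on CP, Tucker or tensor train decompositions.

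We consider

$$p(y|x,w)=(2\pi)^{-N/2}\exp\Big(-\tfrac12\|y-T(w)x\|^2\Big).$$

The input has compact support and a positive definite second moment matrix $\mathcal X$. The samples are generated with a parameter $w^*$. Put

$$f(w)=T(w)-T(w^*),\qquad W_0=\{w\in\mathbf R^d: f(w)=0\}.$$

The Kullback information is $K(w)=\frac12\mathrm{Tr}(f\mathcal Xf^t)$. As in Lemma 1 of Aoyagi & Watanabe (2005), we have $K\asymp\|f\|^2$, where $\asymp$ means that each side is bounded by a constant multiple of the other.

Let $\psi$ be a smooth prior density with compact support $W$ and $\psi(w^*)>0$. Let $-\lambda$ be the maximum pole of $J(z)=\int K^z\psi\,dw$, and let $m$ be its order. The average stochastic complexity

$$F(n)=-E\log\int\prod_{i=1}^n\frac{p(y_i|x_i,w)}{p(y_i|x_i,w^*)}\,\psi(w)\,dw$$

satisfies (Watanabe, 2001)

$$F(n)=\lambda\log n-(m-1)\log\log n+O(1).\tag{1}$$

Define the local learning coefficient and the local codimension by

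$$\lambda(w^*)=\sup\{s:\|f\|^{-2s}\text{ is integrable near }w^*\},\qquad c(w^*)=d-\dim_{w^*}W_0 .$$

Here $\dim_{w^*}$ is the local dimension of a real semialgebraic set, and neighborhoods are taken in $\mathbf R^d$. Since $-\lambda$ is the abscissa of convergence of $J$ and $W$ is compact,

$$\inf_{w\in W\cap W_0}\lambda(w)\le\lambda\le\lambda(w^*).\tag{2}$$

It is therefore enough to study local coefficients.

## 3 Volumes and thresholds

This section collects the known results that we need and puts them in the form of volume estimates.

**Theorem 1 (see Yomdin & Comte (2004), Chapter 5)** *A compact semialgebraic set of dimension $k$ can be covered by $O(\delta^{-k})$ balls of radius $\delta$, for $0<\delta<1$.*

For a tuple $Q$ of complex polynomials vanishing at $0$, let $\mathrm{lct}(Q)$ be the supremum of the numbers $s$ for which $\|Q\|^{-2s}$ is integrable on a complex neighborhood of $0$.

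**Theorem 2 (Demailly & Pham (2014))** *Suppose that $Q$ has an isolated zero at $0\in\mathbf C^g$. Let $\mu_j$ be the multiplicity at $0$ of the ideal of $Q$ restricted to a generic $j$ dimensional linear subspace, and let $\mu_0=1$. Then*

$$\mathrm{lct}(Q)\ge\sum_{j=1}^g\frac{\mu_{j-1}}{\mu_j}.$$

We use two further standard facts. Restriction to a linear subspace does not increase $\mathrm{lct}$ (Demailly & Kollár, 2001). If $Q$ is real and $0<s<\mathrm{lct}(Q)$, then $\|Q\|^{-s}$ is integrable on a real neighborhood of $0$ (Saito, 2007; for ideals, see Treisman, 2026, Section 2.2).

**Lemma 1** *Let $U$ denote a compact neighborhood of $w^*$, and let $\varepsilon\to0$.*

*(a) If $V_U(\varepsilon)=O(\varepsilon^\gamma)$ for some $U$, then $2\lambda(w^*)\ge\gamma$.*

*(b) If $\varepsilon^\gamma=O(V_U(\varepsilon))$ for every $U$, then $2\lambda(w^*)\le\gamma$.*

*(c) Suppose that $\phi\in\mathbf R^a$ and $\zeta\in\mathbf R^b$ together form part of an analytic coordinate system centered at $w^*$, and that $\|f\|^2\asymp\|\phi\|^2+\|\zeta\|^{2p}$. Then $\lambda(w^*)=a/2+b/(2p)$.*

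*Proof*

For (a), sum over the sets $2^{-i-1}<\|f\|\le2^{-i}$. Part (b) follows from Markov's inequality. In (c) we have $V_U(\varepsilon)\asymp\varepsilon^{a+b/p}$ for small $U$, so both parts apply.

Q.E.D.

**Lemma 2** *Let $P_1,\dots,P_g$ be real homogeneous polynomials of positive degrees $k_1,\dots,k_g$, whose common complex zero set has codimension $g$. Let $C>0$, $\beta_j\ge0$ and $\gamma<\sum_j\beta_j/k_j$. Then*

$$\mathrm{vol}\{u:\|u\|\le1,\ |P_j(u)|\le C\varepsilon^{\beta_j}\text{ for all }j\}=O(\varepsilon^\gamma).$$

*Proof*

Any $j$ of the polynomials define a cone of codimension $j$. So we may discard those with $\beta_j=0$; if none remains, the claim is trivial. After decreasing the other $\beta_j$ slightly, we may assume that they are rational. Choose a positive integer $\nu$ such that every $\nu/\beta_j$ is an integer, and put $Q_j=P_j^{\nu/\beta_j}$. Number them so that their degrees $m_j=k_j\nu/\beta_j$ are nondecreasing.

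On a generic $j$ dimensional complex subspace, $Q_1,\dots,Q_j$ vanish together only at $0$. Near $0$ their norm is then at least a constant times $\|u\|^{m_j}$, so it dominates $Q_{j+1},\dots,Q_g$ up to a constant. These last polynomials therefore do not change the multiplicity, and Bézout's theorem gives $\mu_j=m_1\cdots m_j$. Theorem 2, applied on a generic $g$ dimensional subspace, yields $\mathrm{lct}(Q)\ge\sum_j1/m_j$.

Thus $\|Q\|^{-s}$ is integrable near the real origin for $0<s<\sum_j1/m_j$. By homogeneity it is integrable on the unit ball. On the set in question $\|Q\|=O(\varepsilon^\nu)$, so this set has volume $O(\varepsilon^{\nu s})$. Since $\nu\sum_j1/m_j=\sum_j\beta_j/k_j$, the lemma follows.

Q.E.D.

## 4 Learning curves of constrained reduced rank regression models

**Main Theorem**

*(1) For every multi-affine model of depth $L$ and every true parameter $w^*$,*

$$\frac{c(w^*)}{2L}\le\lambda(w^*)\le\frac{c(w^*)}2 .$$

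*(2) For all integers $L\ge2$ and $c\ge1$, there is a multi-affine model of depth $L$ whose true set is one point of $\mathbf R^c$ and for which*

$$\lambda<\frac c{2L}+L-1 .$$

*(3) Let $k\ge1$, $M=1$, $H=k+2$ and $N=k+4$. Consider $T=BA$, where $A$ is an arbitrary $H\times M$ matrix. There are a linear space of $N\times H$ matrices $B$ and a true matrix of rank one such that, at every true parameter,*

$$c(w^*)=2k+3,\qquad\lambda(w^*)=\frac{k+3}2+\frac k{4k+8}<\frac{c(w^*)}4+1 .$$

*(4) Let $T(u,v)$ be bilinear and let the true function be zero. Let $g$ be the codimension of $\{T=0\}$ in $\mathbf C^d$.*

*(a) At every true parameter,*

$$\lambda(w^*)\ge\frac12\sum_{i=1}^g\min\Big\{1,\sum_{j=i}^g\frac1j\Big\}\ge\Big(1-\frac1e\Big)\frac g2 .$$

*(b) If $T$ is the product of two $H\times H$ lower triangular Toeplitz matrices and $3$ divides $H$, then $c(0)=g=H$ and $\lambda(0)\le H/3+1/6$.*

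By Equations (1) and (2), part (1) gives

$$F(n)\ge\frac{c}{2L}\log n-O(\log\log n),\qquad c=d-\dim W_0,$$

for every prior as in Section 2. In parts (2) and (3) the local coefficient is constant on $W_0$, so it equals the global coefficient for all these priors. The upper bound in part (1) is known and is included for comparison.

The proof uses two more lemmas. The first describes one random move within a layer.

**Lemma 3** *Let $D$ be a real matrix with $p$ columns. For $t>0$ put*

$$\mathcal E(D,t)=\{\xi\in\mathbf R^p:\|\xi\|^2+\|D\xi\|^2/t^2\le1\},$$

*and let $\rho$ be the number of singular values of $D$ that exceed $t$.*

*(a) For $0<\theta<1$, we have $\mathrm{vol}\,\mathcal E(D,t)\ge2^{-p/2}\theta^{-\rho}\,\mathrm{vol}\,\mathcal E(D,\theta t)$.*

*(b) A uniform random point of $\mathcal E(D,t)$ lies in a given cube of side $\delta$ with probability at most $C_p\delta^{p-\rho}$, where $C_p$ depends only on $p$.*

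*Proof*

Let $\sigma_1,\dots,\sigma_p$ be the singular values, including zeros. The semi-axes of $\mathcal E(D,t)$ are $a_i(t)=(1+\sigma_i^2/t^2)^{-1/2}$. The ratio $a_i(t)/a_i(\theta t)$ is always at least $1$, and it is at least $1/(\sqrt2\,\theta)$ when $\sigma_i>t$. This proves (a).

The other $p-\rho$ semi-axes lie in $[1/\sqrt2,1]$. Hence the orthogonal projection of the random point onto their span has a density bounded in terms of $p$ alone. The projection of the cube lies in a ball of radius $\sqrt p\,\delta$. This proves (b).

Q.E.D.

The second lemma contains the extremal construction.

**Lemma 4** *For $L\ge2$ and $k\ge1$, there is a multi-affine map $f:\mathbf R^{Lk+2}\to\mathbf R^{k+3}$ of depth $L$ whose only real zero is the origin, and for which*

$$\lambda(0)=\frac{k+2}2+\frac{(L-1)k}{4k+8}.$$

*Proof*

Take vectors $u_1,\dots,u_L\in\mathbf R^k$ and scalars $s,t$. The layers are $w_1=(u_1,s)$, $w_2=(u_2,t)$, and $w_l=u_l$ for $l\ge3$. Put

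$$b=\sum_{l=1}^Lu_l,\qquad b'=t\,u_1+s\sum_{l=2}^Lu_l,\qquad\Phi=-2\sum_{l<l'}\langle u_l,u_{l'}\rangle=\sum_l\|u_l\|^2-\|b\|^2 .$$

The components of $f$ are

$$t-s,\qquad s-\Phi,\qquad b_1-st,\qquad b_{i+1}-b'_i\ \ (1\le i<k),\qquad b'_k .\tag{3}$$

No monomial contains two variables from the same layer, so $f$ is multi-affine.

Let $\phi$ be the vector of the first $k+2$ components. When $t=s$ we have $b'=sb$. Hence on $\{\phi=0\}$,

$$t=s=\Phi,\qquad b_i=s^{i+1}\ \ (1\le i\le k),\qquad b'_k=s^{k+2}.\tag{4}$$

If the last component also vanishes, then $s=t=0$, $b=0$ and $\Phi=0$. This forces every $u_l$ to be zero, so the origin is the only real zero.

Let $\zeta\in\mathbf R^{(L-1)k}$ be orthonormal coordinates of the orthogonal projection of $(u_1,\dots,u_L)$ onto $\{b=0\}$. Then $\sum_l\|u_l\|^2=\|\zeta\|^2+\|b\|^2/L$. The linear part of $\phi$ is $(t-s,s,b)$, so $(\phi,\zeta)$ is an analytic coordinate system at $0$. On $\{\phi=0\}$, Equation (4) gives

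$$\|\zeta\|^2=s+\Big(1-\frac1L\Big)\sum_{i=1}^ks^{2i+2}.$$

Near the origin it follows that $s\asymp\|\zeta\|^2$ there, so $b'_k(0,\zeta)\asymp\|\zeta\|^{2k+4}$. Since $b'_k(\phi,\zeta)=b'_k(0,\zeta)+O(\|\phi\|)$, we obtain

$$\|f\|^2\asymp\|\phi\|^2+\|\zeta\|^{4k+8}.\tag{5}$$

Lemma 1(c) gives the value of $\lambda(0)$.

Q.E.D.

**Proof of Main Theorem**

**Part (1).** Write $c=c(w^*)$. Every neighborhood of $w^*$ contains a smooth piece of $W_0$ of codimension $c$. On a tube of radius $\varepsilon$ about this piece, $\|f\|=O(\varepsilon)$. Lemma 1(b) gives the upper bound.

For the lower bound, put

$$U=\{w:\|w_j\|\le1\text{ for all }j\},\qquad U'=\{w:\|w_j\|\le2\text{ for all }j\}.$$

After a translation and a dilation, we may assume that $w^*=0$ and $\dim(W_0\cap U')=d-c$. In this part, $C$ denotes constants that depend only on $f$ and the dimensions.

Fix $0<\delta<1$. By compactness there is $\tau=\tau(\delta)>0$ such that

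$$w\in U',\ \|f(w)\|\le2\tau\quad\Longrightarrow\quad\mathrm{dist}(w,W_0\cap U')<\delta.\tag{6}$$

For $0<\theta\le1/2$ define the tolerances $\varepsilon_j=\tau\theta^{L-j}$, $0\le j\le L$.

*(Construction of the random moves)*

Let $Z^0$ be uniform on $\{w\in U:\|f(w)\|\le\varepsilon_0\}$, which has positive volume. Given $Z^0,\dots,Z^{j-1}$, let $D_j$ be the Jacobian matrix of $f$ with respect to $w_j$ at $Z^{j-1}$. Choose $\xi_j$ uniformly in $\mathcal E(D_j,\varepsilon_j)$, and obtain $Z^j$ by adding $\xi_j$ to the $j$-th layer of $Z^{j-1}$. We write $Z^j_l$ for the $l$-th layer of $Z^j$.

Each layer is moved only once, so $Z^j\in U'$. Since $f$ is affine in $w_j$, we have exactly $f(Z^j)=f(Z^{j-1})+D_j\xi_j$. Therefore

$$\|f(Z^j)\|\le\varepsilon_0+\dots+\varepsilon_j\le2\varepsilon_j .\tag{7}$$

Let $\rho_j$ be the number of singular values of $D_j$ exceeding $\varepsilon_j$, and put $\bar\rho=\sum_jE\rho_j$.

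*(Differential entropy)*

Let $R_j$ be the collection of the layers of $Z^{j-1}$ other than the $j$-th. These layers are the same in $Z^j$. By multi-affinity, $D_j$ is a function of $R_j$ alone. Given $R_j$, the $j$-th move is thus a convolution in the $j$-th layer. Hence every $Z^j$ has a bounded density and bounded support, and the differential entropies $h$ below are finite.

Given $R_j$, any two possible values of $Z^{j-1}_j$ differ by a vector $\xi$ with $\|\xi\|\le2$ and, by (7), $\|D_j\xi\|\le4\varepsilon_{j-1}$. So all these values lie in one translate of $5\,\mathcal E(D_j,\varepsilon_{j-1})$, and

$$h(Z^{j-1}_j\mid R_j)\le E\log\mathrm{vol}\,\mathcal E(D_j,\varepsilon_{j-1})+C .$$

Since conditioning does not increase entropy, we also have

$$h(Z^j_j\mid R_j)\ge h(Z^j_j\mid Z^{j-1})=E\log\mathrm{vol}\,\mathcal E(D_j,\varepsilon_j).$$

The chain rule and Lemma 3(a) now give

$$h(Z^j)-h(Z^{j-1})\ge(E\rho_j)\log(1/\theta)-C .$$

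We sum over $j$. Because $h(Z^0)=\log V_U(\varepsilon_0)$ and $h(Z^L)\le\log\mathrm{vol}\,U'$, the result is

$$V_U(\tau\theta^L)\le C\theta^{\bar\rho}.\tag{8}$$

*(Discrete entropy)*

Let $[v]$ be the cube of the $\delta$-grid that contains $v$, and let $\mathrm{Ent}$ denote Shannon entropy. By (6) and (7), $Z^L$ lies within $\delta$ of $W_0\cap U'$. Theorem 1 shows that $[Z^L]$ takes at most $C\delta^{-(d-c)}$ values. Hence

$$\mathrm{Ent}([Z^L])\le(d-c)\log(1/\delta)+C .$$

The first $j-1$ layers of $Z^L$ are those of $Z^{j-1}$, and $Z^L_j=Z^j_j$. By the chain rule and Lemma 3(b),

$$\mathrm{Ent}([Z^L])\ge\sum_{j=1}^L\mathrm{Ent}([Z^j_j]\mid Z^{j-1})\ge(d-\bar\rho)\log(1/\delta)-C .$$

Comparing the two estimates, we find that for every $\theta$,

$$\bar\rho\ge c_\delta:=c-\frac{C}{\log(1/\delta)} .\tag{9}$$

By (8) and (9), $V_U(\varepsilon)\le C(\varepsilon/\tau)^{c_\delta/L}$ for all $\varepsilon\le2^{-L}\tau$. Lemma 1(a) gives $2\lambda(w^*)\ge c_\delta/L$. Letting $\delta\to0$ proves part (1).

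**Part (2).** If $c\le L+1$, take the regular model $T(w)=w\in\mathbf R^c$, in which some layers may be empty. Then $\lambda-c/(2L)=c(L-1)/(2L)<L-1$.

Otherwise write $c=Lk+2+a$ with $k\ge1$ and $0\le a\le L-1$. Take the map of Lemma 4, add $a$ variables to its first layer, and append these variables as new components. Let $T$ be the resulting column vector. The true set is the origin. By (5) and Lemma 1(c), each new variable adds $1/2$ to $\lambda$. Consequently

$$\lambda-\frac c{2L}=\frac{L-1}L+\frac{(L-1)k}{4k+8}+\frac{a(L-1)}{2L}<(L-1)\Big(\frac34+\frac1{2L}\Big)\le L-1 .$$

**Part (3).** Let $f$ be the map of Lemma 4 with $L=2$, so that $w_1,w_2\in\mathbf R^{k+1}$. The vector

$$\big(\alpha\beta,\ \alpha\beta f(w_1/\alpha,w_2/\beta)\big)\in\mathbf R^{k+4}$$

is bilinear in $(\alpha,w_1)$ and $(\beta,w_2)$. It therefore equals $BA$, where $A$ is the column $(\alpha,w_1)$ and $B$ depends linearly on $(\beta,w_2)$. By (3), the first column of $B$ is $(\beta,t,0,u_2,0)$. So $(\beta,w_2)$ are coordinates on a linear space of matrices.

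Take the true matrix to be the column $(1,0,\dots,0)$. The true set is the curve $\{\alpha\beta=1,\ w_1=w_2=0\}$ in $\mathbf R^{2k+4}$, of codimension $2k+3$. Near each of its points, $(\alpha,\ \alpha\beta-1,\ w_1/\alpha,\ w_2/\beta)$ is a coordinate system, and

$$K\asymp(\alpha\beta-1)^2+\|f(w_1/\alpha,w_2/\beta)\|^2 .$$

Equation (5) and Lemma 1(c) give the stated value.

**Part (4)(a).** By homogeneity, if $\|T\|^{-2s}$ is integrable near $0$, then it is integrable on every bounded set. So it is enough to treat $w^*=0$.

Write $T(u,v)=D(u)v$, where $D(u)$ is linear in $u$. For $1\le j\le g$, let

$$Y_j=\{u\in\mathbf C^{d_1}:\mathrm{rank}\,D(u)<j\}.$$

The pairs $(u,v)$ with $u\in Y_j$ and $D(u)v=0$ form a set of dimension at least $\dim Y_j+d_2-j+1$. Hence $\mathrm{codim}\,Y_j\ge g-j+1$.

We choose polynomials $P_g,P_{g-1},\dots,P_1$ in this order, with $P_j$ a real linear combination of the $j\times j$ minors of $D(u)$. Suppose that $\{P_g=\dots=P_{j+1}=0\}$ has pure codimension $g-j$; for $j=g$ this set is the whole space. None of its components is contained in $Y_j$. A generic real combination $P_j$ therefore vanishes identically on none of them, and the codimension rises by one. In the end $P_1,\dots,P_g$ satisfy the hypothesis of Lemma 2, with degrees $1,\dots,g$.

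Let $U=\{\|u\|\le1,\ \|v\|\le1\}$. Scale $T$ so that the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $D(u)$ are at most $1$ on $U$. For $0<\varepsilon<1$ and $i\le g$, define $a_i(u)\in[0,1]$ by $\max(\sigma_i,\varepsilon)=\varepsilon^{a_i}$. Then

$$|P_j(u)|\le C\sigma_1\cdots\sigma_j\le C\varepsilon^{a_1+\dots+a_j},\tag{10}$$

$$\mathrm{vol}\{v:\|v\|\le1,\ \|D(u)v\|\le\varepsilon\}\le C\varepsilon^{\sum_i(1-a_i)} .\tag{11}$$

Fix a positive integer $\nu$. Divide the ball $\|u\|\le1$ into at most $(\nu+1)^g$ sets according to the values $\alpha_i=\lfloor\nu a_i\rfloor/\nu$. We bound the volume of each set by (10) and Lemma 2, and the volume of the fibers over it by (11). Its contribution to $V_U(\varepsilon)$ is $O(\varepsilon^{\Gamma-(g+1)/\nu})$, where

$$\Gamma=\sum_{j=1}^g\frac{\alpha_1+\dots+\alpha_j}j+\sum_{i=1}^g(1-\alpha_i)=\sum_{i=1}^g\big(\alpha_i\eta_i+1-\alpha_i\big),\qquad\eta_i=\sum_{j=i}^g\frac1j .$$

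Since $0\le\alpha_i\le1$, we have $\Gamma\ge\sum_i\min(1,\eta_i)$. Lemma 1(a) and $\nu\to\infty$ give the first inequality.

For the second, let $p\ge1$ be the number of indices with $\eta_i\ge1$. As $\eta_i$ decreases in $i$,

$$\sum_i\min(1,\eta_i)=p+\sum_{j=p+1}^g\frac{j-p}j=g-p\sum_{j=p+1}^g\frac1j\ge g-p\log\frac gp\ge g-\frac ge .$$

**Part (4)(b).** The entries of the product on and below the diagonal are

$$T_k(u,v)=\sum_{i+j=k}u_iv_j,\qquad0\le k<H .$$

They all vanish exactly when the orders at $0$ of the polynomials $\sum u_iX^i$ and $\sum v_jX^j$ add up to at least $H$. Over $\mathbf R$ and over $\mathbf C$, this set is a union of coordinate subspaces of codimension $H$.

Put $\alpha_i=\max(0,\frac23-\frac iH)$ and $\beta_k=\max(0,\frac kH-\frac13)$. Weights of this type also occur in the $G$-stable rank of Derksen (2020). Let $S\subset\mathbf R^H$ be the box $\{|u_i|\le\varepsilon^{\alpha_i}\}$. For $u,v\in S$,

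$$|T_k(u,v)|\le H\varepsilon^{4/3-k/H}\le H\varepsilon^{1-\beta_k}.$$

Fix $u\in S$. The linear map $v\mapsto(T_k(u,v))_k$ sends $\frac12S$ into a union of $O(\varepsilon^{-\sum\beta_k})$ cubes of side $\varepsilon$. One of these cubes has a preimage in $\frac12S$ of volume at least a constant times $\varepsilon^{\sum\alpha_i+\sum\beta_k}$. Subtracting one point of this preimage from all the others gives a subset of $S$, of the same volume, on which every $|T_k|\le\varepsilon$.

We integrate over $u\in S$. By homogeneity, the resulting volume estimate holds up to a constant in every neighborhood of $0$. With $H=3p$, Lemma 1(b) gives

$$2\lambda(0)\le2\sum_i\alpha_i+\sum_k\beta_k=\frac{2(2p+1)}3+\frac{2p-1}3=\frac{2H+1}3 .$$

This completes the proof of the Main Theorem.

Q.E.D.

**Remark 1**

In part (1), multi-affinity cannot be weakened to a bound on the degree. This is seen from the classical device of repeated squaring. For $\zeta\in\mathbf R^{2^k}$, let

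$$f=(s_1-\|\zeta\|^2,\ s_2-s_1^2,\ \dots,\ s_k-s_{k-1}^2,\ s_k^2).$$

This quadratic map vanishes only at the origin, so $c=2^k+k$. If $\phi$ denotes its first $k$ components, then $\|f\|^2\asymp\|\phi\|^2+\|\zeta\|^{2^{k+2}}$. Lemma 1(c) gives $\lambda=k/2+1/4$.

**Remark 2**

Repeated squaring could also be used for part (2), but its extra equations would leave an error of order $\log c$. In (3), the same $k$ equations both constrain the sum of the layers and compute the power $s^{k+1}$. This is why the error in part (2) does not grow with $c$.

## 5 Discussion and Conclusion

We have determined how far the identity $\lambda=c/2$ for reduced rank regression can fail when the layers are constrained. Among multi-affine models of depth $L\ge2$ whose true set has codimension $c$, the infimum of the learning coefficient lies in

$$\Big[\frac c{2L},\ \frac c{2L}+L-1\Big).$$

For two layers the ratio $1/4$ is already approached with one input, a true matrix of rank one, and linear constraints on the output layer only.

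When the true function is zero, $g$ is the geometric rank of the tensor defining the bilinear model, in the sense of Kopparty, Moshkovitz & Zuiddam (2020). That rank is symmetric in the three factors of the tensor. For matrix multiplication this accounts for the symmetry in $H$, $M$ and $N$ that Aoyagi & Watanabe (2005) observed at true rank zero. Part (4) shows that, over all real bilinear models with zero true function,

$$0.632\ldots=1-\frac1e\ \le\ \inf\frac{2\lambda(0)}g\ \le\ \frac23 .$$

We have not determined this infimum, and our arguments give no information on the order $m$ in Equation (1).
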